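# Potential, Zero-Sum, Supermodular: When Gradient Dynamics Have No Stable Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which each player chooses a real number, has a concave private payoff, and interacts bilinearly with the others. Three kinds of interaction are known to exclude stable cycles of gradient play: weighted potential, weighted zero-sum and, after reversing some actions, supermodular. We prove a converse. Suppose that there are at least seven players, that all links are two-way, and that there is no bottleneck, meaning that every block of the interaction matrix joining two complementary groups of two or more players has rank at least two. Then every matrix outside the three classes generates a stable limit cycle, for suitable concave quartic private payoffs and adjustment speeds. If no two players react to each other with opposite signs, four players suffice and links may be one-way. Under the same hypotheses, the three classes are exactly those in which play generically ends at a point that is evolutionarily stable in a weighted, linearized sense.

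*Key words:* gradient dynamics, network games, limit cycles, evolutionary stability, potential games, supermodularity, principal minors.

*JEL classification:* C62, C72, C73.

## 1. Introduction

We pursue two aims. The *first* is to determine which patterns of interaction lead gradient play to equilibrium regardless of the players' private characteristics. The *second* is to identify the equilibria then reached.

The starting point is Flåm (2002). He showed that evolutionarily stable (ES) points attract gradient dynamics locally, and he singled out games with bilinear interaction as a natural field of application. His global theorem assumes that all limit sets are rest points and that these form no cycle. Whether games behave that way he left as a challenge.

They need not; see Corchón and Mas-Colell (1996) or Mazumdar, Ratliff and Sastry (2020). But three mechanisms are known to prevent persistent oscillation. Play may climb a *potential* (Cohen and Grossberg 1983, Monderer and Shapley 1996). It may contract because the interaction is *zero-sum* (Arrow, Hurwicz and Uzawa 1958, Rosen 1965). Or it may preserve an order because the game is *supermodular* (Hirsch 1985). None of these arguments needs the players' private payoffs, beyond concavity, or the speeds at which they adapt. This matters because an observer seldom knows either. *Is there a fourth such mechanism?*

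We show that there is none, for scalar strategies and bilinear interaction without bottlenecks, provided that either

* there are at least seven players and all links are two-way, or
* there are at least four players and no two react to each other with opposite signs.

Every such interaction matrix outside the three classes, however close to one of them, has an attracting cycle for some concave private payoffs and some speeds (Theorem 1). Inside the classes, play generically converges to a weighted ES point (Theorem 2). Bottlenecks do make room for a fourth mechanism (Example 3). We do not classify all interactions with bottlenecks, nor those that combine one-way links with opposite signs.

The closest work on network games gives sufficient conditions for convergence; see Bramoullé, Kranton and D'Amours (2014) and Parise and Ozdaglar (2019). Bayer, Kozics and Szőke (2021) characterize the networks that can be rescaled to symmetric ones and exhibit best-response cycles in some others. Converse results exist for the local stability of mixed equilibria in two-person games (Hofbauer and Hopkins 2005). They also exist for sign patterns, where the strength of each link may be chosen freely (Blanchini, Franco and Giordano 2014). Here all links are fixed, and we may vary only what belongs to a single player.

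Several tools are borrowed. The relation between principal minors and stability at all speeds goes back to Metzler (1945). Locating Hopf points by losing stability while the Jacobian stays invertible is familiar from reaction networks (Vassena 2025). Rank conditions like ours come from Hartfiel and Loewy (1984) and Loewy (1986). The use of products of cofactors in Section 3 is close to Al Ahmadieh and Vinzant (2022). They prove that multi-affine determinantal polynomials that are real stable have Hermitian representations. That hypothesis is not available here, since supermodular and zero-sum interactions generally violate it.

Section 2 introduces a spectral property called calmness. Sections 3 and 4 classify the calm matrices under the above hypotheses. Section 5 returns to the dynamics, and Section 6 gives examples, including an extension to nonlinear interaction.

## 2. Calm Interaction

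Player $i\in I=\{1,\dots,n\}$ chooses $x_i\in\mathbb R$ and receives
$$\pi_i(x)=U_i(x_i)+x_i\sum_j a_{ij}x_j .$$
The *interaction matrix* $A=(a_{ij})$ is real with zero diagonal. We call $U_i$ *admissible* if it is $C^2$, $U_i''<0$, and $U_i'(t)/t\to-\infty$ as $|t|\to\infty$. Gradient play with speeds $\lambda_i>0$ is
$$\dot x_i=\lambda_i m_i(x),\qquad m_i(x):=U_i'(x_i)+(Ax)_i .\tag{1}$$
Choosing $\lambda_i$ amounts to choosing the inner product on $i$'s strategy line. The rest points are the Nash equilibria. Forward trajectories are bounded, because $\sum_i x_i^2/\lambda_i$ decreases outside a ball.

**Definition 1.** (The three classes) *$A$ is of type*

* **(P)**, *weighted potential, if $WA$ is symmetric for some positive diagonal $W$;*
* **(Z)**, *weighted zero-sum, if $WA$ is skew-symmetric for some positive diagonal $W$;*
* **(S)**, *supermodular up to reversals, if there are signs $\sigma_i=\pm1$ with all $\sigma_i\sigma_ja_{ij}\ge0$.*

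Write $A[K,L]$ for the submatrix with rows $K$ and columns $L$, and $A[K]:=A[K,K]$.

**Definition 2.** (Links and bottlenecks) *A pair $i,j$ is **antagonistic** if $a_{ij}a_{ji}<0$. The matrix is **two-way** if $a_{ij}\neq0$ implies $a_{ji}\ne0$; such pairs are then the **links** of its **network**. A **bottleneck** is a partition $I=K\cup L$ with $|K|,|L|\ge2$ and $\operatorname{rank}A[K,L]\le1$.*

At a bottleneck, one group feels the other through a single index. If $n\geq4$ and there is no bottleneck, the digraph of nonzero entries is strongly connected, and it stays so when any one player $j$ is removed. Indeed, if $A[K,L]=0$ for a partition of $I\setminus j$ into nonempty sets, adding $j$ to the smaller set gives a bottleneck.

The Jacobians of (1) have the form $J=\Lambda(A-D)$, with $\Lambda=\operatorname{diag}\lambda$ and $D=\operatorname{diag}d$ positive. Let $s(J)$ be the largest real part of an eigenvalue.

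**Definition 3.** (Calmness) *$A$ is **excitable** if some such $J$ has $s(J)>0$ but no eigenvalue in $[0,\infty)$. Otherwise $A$ is **calm**.*

Replacing $D$ by $D+t\Lambda^{-1}$ shifts the spectrum by $-t$. So $A$ is excitable iff some nonsingular $J$ has $s(J)=0$.

**Lemma 1.** (Inheritance) *Calmness is preserved by:*

(a) ***rescaling***, *that is, replacing $A$ by $EAE'$ with $E,E'$ diagonal and $EE'$ positive;*

(b) *passing to a principal submatrix;*

(c) *replacing $A[I\setminus K]$ by zero, provided $A[K]=0$.*

**Proof.** The matrix $\Lambda(EAE'-D)$ is similar to $\Lambda EE'(A-(EE')^{-1}D)$, which gives (a). Excitability is an open condition, so limits of calm matrices are calm. For (b), let $E=E'$ equal $1$ on the retained players and tend to $0$ elsewhere. For (c), let $E=E'$ equal $1/\varepsilon$ on $K$ and $\varepsilon$ elsewhere, with $\varepsilon\downarrow 0$. □

For $\alpha\subseteq I$ put
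$$f_\alpha(z):=\det(\operatorname{diag}z-A[\alpha]),\qquad \mathcal P_\alpha:=\{d\in\mathbb R^\alpha: f_\beta(d)>0\text{ for all }\beta\subseteq\alpha\},$$
with $f_\emptyset=1$. The polynomial $f_\alpha$ is *multi-affine* (affine in each variable), and $\partial f_\alpha/\partial z_k=f_{\alpha\setminus k}$. Hence $\mathcal P_\alpha$ is an open subset of the positive orthant that is closed under raising coordinates, and so is connected. A point of $\mathcal P_\beta$, $\beta\subset\alpha$, extends to $\mathcal P_\alpha$ by making the new coordinates large. Multi-affine polynomials are harmonic. So a nonzero one takes both signs near each of its real zeros.

For $i,j\notin\beta$, possibly equal, define the effect of $j$ on $i$ after $\beta$ has adjusted:
$$T^\beta_{ij}(z):=a_{ij}+A[i,\beta](\operatorname{diag}z-A[\beta])^{-1}A[\beta,j].$$
We omit $\beta$ when it is understood. For $i\ne j$, Schur's formula gives
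$$f_{\beta\cup i}=f_\beta\,(z_i-T_{ii}),\qquad f_{\beta\cup\{i,j\}}=f_\beta\,\big[(z_i-T_{ii})(z_j-T_{jj})-T_{ij}T_{ji}\big].\tag{2}$$
The imaginary unit is written $\mathrm i$.

**Lemma 2.** (Tests for calmness) *Let $A$ be calm.*

(a) *$f_\alpha(z)\ne0$ if $\operatorname{Re}z\in\mathcal P_\alpha$ and all $\operatorname{Im}z_k>0$.*

(b) *A path in the open positive orthant that starts in $\mathcal P_\alpha$, and on which $f_\alpha\neq0$, stays in $\mathcal P_\alpha$.*

(c) *At any point of $\mathcal P_\beta$, and for distinct $i,j\notin\beta$, $T_{ii}>0$ implies $T_{ij}T_{ji}\ge0$.*

(d) *If $\mathcal P_\alpha$ is the whole positive orthant, the spectrum of $A[\alpha]$ lies on the imaginary axis.*

**Proof.** Let $\mathcal G$ be the component of $\{d>0:f_\alpha(d)\ne0\}$ containing $\mathcal P_\alpha$. Since $A[\alpha]$ is calm, $s(\Lambda(A[\alpha]-D))$ never vanishes for $d\in\mathcal G$ and $\lambda>0$. It is negative for large $d$, hence throughout. So the coefficients
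$$\sum_{|\beta|=k}f_\beta(d)\prod_{i\in\beta}\lambda_i$$
of the characteristic polynomial are positive. Letting the speeds outside $\beta$ tend to zero gives $f_\beta\ge0$ on the open set $\mathcal G$, and therefore $f_\beta>0$ there. Thus $\mathcal G=\mathcal P_\alpha$, which is (b).

A zero as in (a) would make $\mathrm i$ an eigenvalue for $d=\operatorname{Re}z$ and $\lambda_k=1/\operatorname{Im}z_k$. For (d), let $d\downarrow0$. The spectrum of $A[\alpha]$ then lies in the closed left half-plane, and it sums to zero.

For (c), suppose $T_{ii}>0>T_{ij}T_{ji}$. Extend the point to $\mathcal P_{\beta\cup\{i,j\}}$, so that $d_j>T_{jj}$, and lower $d_i$ to $T_{ii}$. By (2), $f_{\beta\cup\{i,j\}}$ stays positive while $f_{\beta\cup i}$ reaches zero. This contradicts (b). □

## 3. Interaction without Antagonism

We begin with a remark on walks. Let $H$ be a square matrix and $Y$ a diagonal matrix of indeterminates. If the digraph of $H$ has a walk of positive length from $k$ to $l$, then entry $(k,l)$ of $\sum_{p\ge0}(HY)^pH$ is a nonzero series. The reason is that the inner vertices of a shortest such walk can be visited in only one order, so their monomial cannot cancel. Taking $y_k=1/z_k$ shows that $T^\beta_{ij}\not\equiv0$ whenever a walk of positive length leads from $i$ to $j$ with inner vertices in $\beta$.

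Let $C=(C_{ij})$ be the adjugate of $\operatorname{diag}z-A$. For $i\ne j$ and $R:=I\setminus\{i,j\}$ we have $C_{ij}=f_RT^R_{ij}$, a multi-affine polynomial in $(z_k)_{k\in R}$.

**Lemma 3.** (Irreducible cofactors) *If $n\ge4$ and $A$ has no bottleneck, then each $C_{ij}$, $i\neq j$, is nonzero and is not a product of two nonconstant polynomials.*

**Proof.** Strong connectivity gives $C_{ij}\ne0$. Let $M(z):=(\operatorname{diag}z-A)[R\cup i,R\cup j]$, so that $\det M=\pm C_{ij}$. Two nonconstant factors would involve disjoint sets of variables. For $z_k$ in one and $z_l$ in the other,
$$0=\partial_k\partial_l\log|\det M|=-(M^{-1})_{kl}(M^{-1})_{lk}.$$
Fix $z^0$ with $M(z^0)$ invertible and put $H:=M(z^0)^{-1}[R]$. Then $M(z^0-y)^{-1}[R]=\sum_p(HY)^pH$ for small $y$. By the remark on walks, $H$ is not strongly connected. So $H[K,L]=0$ for a partition of $R$ into nonempty sets.

The columns of $M(z^0)^{-1}$ indexed by $L$ are thus supported on $L\cup j$. They are independent, and the rows $K\cup i$ of $M(z^0)$ annihilate them. Hence $A[K\cup i,L\cup j]$ has rank at most one, a bottleneck. □

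**Proposition 1.** (Potential or supermodular) *Let $n\ge4$, and let $A$ be calm, with no bottleneck and no antagonistic pair. Then $A$ is of type* (P) *or* (S).

**Proof.** *Step 1: $T_{ii}^\beta>0$ on $\mathcal P_\beta$ whenever $\beta\neq\emptyset$ and $\beta\cup i$ is strongly connected.*

Choose a minimal $\gamma\subseteq\beta$ with $T^\gamma_{ii}\not\equiv0$. The partial derivatives of $f_\gamma T^\gamma_{ii}$ are $f_{\gamma\setminus k}T_{ii}^{\gamma\setminus k}=0$. So $f_\gamma T_{ii}^\gamma$ is a constant $c\ne0$, and $f_{\gamma\cup i}=z_if_\gamma-c$.

Suppose $c<0$. Then $f_{\gamma\cup i}>0$ at all positive points of the closure of $\mathcal P_{\gamma\cup i}$. By Lemma 2(b), $\mathcal P_{\gamma\cup i}$ is the whole orthant, and by (d) the spectrum of $A[\gamma\cup i]$ is imaginary. Without antagonism, $\operatorname{tr}A[\gamma\cup i]^2\ge0$. So all eigenvalues vanish, contradicting $f_{\gamma\cup i}(0)=-c$.

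Thus $c>0$. Now add the remaining members of $\beta$ one at a time, using Lemma 2(c) and
$$T_{ii}^{\gamma\cup j}=T_{ii}^\gamma+T_{ij}^\gamma T_{ji}^\gamma/(d_j-T_{jj}^\gamma).$$
This proves the claim. Since $I\setminus j$ is strongly connected, Lemma 2(c) now gives $C_{ij}C_{ji}\ge0$ on $\mathcal P_R$ for every pair. Call the pair *firm* if this product has no zero there. Both factors then have one constant sign $\sigma_{ij}$.

*Step 2: if a pair is not firm, then $C_{ji}=\kappa C_{ij}$ for some $\kappa>0$.*

Say $C_{ij}$ has a zero in $\mathcal P_R$. It takes both signs in a small box around that zero. So it changes sign along a segment parallel to some axis $z_k$. Write $C_{ij}=g_1z_k+g_0$ and $C_{ji}=h_1z_k+h_0$. On that segment and all nearby parallel ones, $C_{ji}$ must vanish where $C_{ij}$ does. Hence $g_1C_{ji}=h_1C_{ij}$ identically. The irreducible polynomial $C_{ij}$ does not divide $g_1$, so it divides $C_{ji}$. By Lemma 3 the quotient is a nonzero constant, and by Step 1 it is positive.

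*Step 3: if $i,j,k$ are distinct and $\{i,k\},\{k,j\}$ are firm, then $\{i,j\}$ is firm, with $\sigma_{ij}=\sigma_{ik}\sigma_{kj}$.*

Extend any $d\in\mathcal P_R$ to $\mathcal P_{I\setminus i}$ and set $d_i:=T_{ii}^{I\setminus i}>0$. By Lemma 2(b), the resulting point lies in the closure of $\mathcal P_I$. There $f_I=0$ and $C_{ii}>0$, so $C$ has rank one. Since $C_{ik}$ and $C_{ki}$ do not involve $d_i$, we get $C_{kk}=C_{ik}C_{ki}/C_{ii}>0$. From $C_{ij}C_{kk}=C_{ik}C_{kj}$ it follows that $\sigma_{ik}\sigma_{kj}C_{ij}\ge0$. This holds throughout $\mathcal P_R$, hence strictly. The same argument applies to $C_{ji}$.

*Step 4: conclusion.*

If all pairs are firm, put $\sigma_1:=1$ and $\sigma_i:=\sigma_{1i}$. Then $\sigma_i\sigma_jT^R_{ij}>0$ on $\mathcal P_R$, and letting $d\to\infty$ gives (S).

Otherwise, by Step 3, the pairs that are not firm form a connected graph on $I$. By Step 2 there are $w_i>0$ with $w_iC_{ij}=w_jC_{ji}$ along a spanning tree of that graph. Choose real $z_2,\dots,z_n$ at which all $C_{j1}$, $j\in I$, are nonzero, and choose $z_1$ to make $f_I=0$. The null vector $r^0=(C_{j1})_j$ of $\operatorname{diag}z-A$ has no zero entry.

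For $r$ near $r^0$ reset $z_k:=(Ar)_k/r_k$. Then $\operatorname{diag}z-A$ has rank $n-1$, and $C=r\ell^{\top}$ for a nonzero left null vector $\ell$. The tree relations read $w_ir_i\ell_j=w_jr_j\ell_i$, so $\ell$ is proportional to $Wr$. Therefore
$$A^{\top}Wr=(\operatorname{diag}z)Wr=WAr .$$
As this holds for an open set of $r$, we obtain (P). □

## 4. Antagonistic Interaction

In a connected, calm, two-way network, one antagonistic link makes all links antagonistic. Otherwise some player $i$ has $a_{ik}a_{ki}>0>a_{ij}a_{ji}$, and $\beta=\{k\}$ with $d_k$ large violates Lemma 2(c).

*In Lemmas 4–6, $A$ is calm and two-way, and $q_{ij}:=-a_{ij}a_{ji}>0$ on every link.*

A *ring* is a cycle of length at least three in the network. Let $\gamma_+$ and $\gamma_-$ be the products of the entries of $A$ along its two orientations, and put $\gamma:=\gamma_++\gamma_-$. The ring is *balanced* if $|\gamma_+|=|\gamma_-|$. Rescaling preserves balance, and a chord splits an unbalanced ring into two rings, at least one of them unbalanced.

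As in Volterra's (1931) theory of conservative associations, (Z) holds iff all rings are balanced: define weights along a spanning forest by $w_i|a_{ij}|=w_j|a_{ji}|$. If $A[\beta]$ is of type (Z), then $\mathcal P_\beta$ is the whole orthant, because $W(D-A[\beta])$ has positive definite symmetric part. This applies in particular to forests.

Let $Q$ denote the open first quadrant of $\mathbb C$.

**Lemma 4.** (Long rings) *Every chordless ring of length $p\ge5$ is balanced.*

**Proof.** Let $f$ be the determinant $f_\alpha$ of the ring. Call $z\in Q^p$ *bad* if $f(z)=0<f(\operatorname{Re}z)$. Proper subsets of the ring span forests, so Lemma 2(a) forbids bad points. We show that every unbalanced chordless antagonistic ring with $p\geq5$ has one. This property is unaffected by rescaling.

We use the following observation twice. If $\kappa>0$ or $\operatorname{Im}\kappa>0$, there is a ray along which $\varepsilon\to0$ with $\operatorname{Re}\varepsilon>0$ and $\kappa/\varepsilon\in Q$.

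*Length five.* Here $\gamma_+\gamma_-<0$, so $\gamma\ne0$. Let $\beta$ be the path $1,2,3,4$ and set $z_1=\dots=z_4=s$. Then
$$f_\beta=s^4+(q_{12}+q_{23}+q_{34})s^2+q_{12}q_{34}=(s^2+\omega_1^2)(s^2+\omega_2^2)$$
with $0<\omega_1<\omega_2$. Also $T_{55}=(\gamma-h(s))/f_\beta$ for an odd real polynomial $h$. The derivatives of $f_\beta$ at $\mathrm i\omega_1$ and $\mathrm i\omega_2$ are purely imaginary, with opposite signs. So at one of these points, $\mathrm i\omega$, the residue $\kappa$ of $T_{55}$ has positive imaginary part.

Take $s=\mathrm i\omega+\varepsilon$ and $z_5=T_{55}\sim\kappa/\varepsilon$, with $\varepsilon$ small on the ray above. Then $z\in Q^5$ and $f(z)=0$. Since $f_\beta(0)>0$ and $\operatorname{Re}z_5\to\infty$, also $f(\operatorname{Re}z)>0$.

*Length six.* Label the ring $5,1,2,6,4,3$, and rescale so that $q=1$ on the four links at $5$ and $6$. Let $\beta=\{1,2,3,4\}$. Define $s,s'$ near $\mathrm i$ by
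$$\sqrt{q_{12}}\,(s^2+1)=\sqrt{q_{34}}\,(s'^2+1)=2\mathrm i\varepsilon ,$$
and set $z_1=z_2=s\sqrt{q_{12}}$ and $z_3=z_4=s'\sqrt{q_{34}}$. These equal $\mathrm i\sqrt{q_{12}}+\varepsilon$ and $\mathrm i\sqrt{q_{34}}+\varepsilon$ up to $O(\varepsilon^2)$. With $g:=a_{51}a_{12}a_{26}/\sqrt{q_{12}}$ and $g':=a_{53}a_{34}a_{46}/\sqrt{q_{34}}$,
$$T_{55}=T_{66}=-\frac{s+s'}{2\mathrm i\varepsilon},\qquad T_{56}=\frac{g+g'}{2\mathrm i\varepsilon},\qquad T_{65}=-\frac{1/g+1/g'}{2\mathrm i\varepsilon}.$$
Imbalance means $|g|\ne|g'|$. So $\chi:=2+g/g'+g'/g$ is either above $4$ or negative. By (2), $f$ vanishes at
$$z_5=z_6=\frac{\mathrm i\sqrt\chi-s-s'}{2\mathrm i\varepsilon}\sim\frac{\kappa}{\varepsilon},\qquad\kappa:=\frac{\sqrt\chi-2}{2}.$$
Choose the square root so that $\kappa>0$ or $\operatorname{Im}\kappa>0$. A bad point results as before.

*Length $p\ge7$.* Let $1,2$ be consecutive. At $z_1=z_2=0$ we have $f=q_{12}\tilde f$, where $\tilde f$ belongs to the matrix $T^{\{1,2\}}(0)$. That matrix has zero diagonal and is a chordless antagonistic ring of length $p-2$ with the same ratio $|\gamma_+/\gamma_-|$. By induction, $\tilde f$ has a bad point. Move $z_1,z_2$ slightly into $Q$. By Hurwitz's theorem a nearby zero of $f$ persists, and by continuity it is bad. □

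Call two unlinked players *twisted* if they are opposite corners of an unbalanced ring of length four. The other two corners may be linked.

**Lemma 5.** (Unlinked pairs) *Let $1,2$ be unlinked. The points*
$$(u_k,v_k):=(a_{2k}/a_{1k},\;a_{k2}/a_{k1}),\qquad k\text{ a neighbor of }1,$$
*lie on a line. If $1,2$ are twisted, this line misses the origin and the two players have the same neighbors. If, in addition, the line is parallel to neither axis, there are exactly two distinct points.*

**Proof.** Suppose the points of $3,4,5$ are not collinear. By Lemma 1 we may keep only players $1,\dots,5$, delete the links among $3,4,5$, and rescale so that
$$a_{1k}=1,\quad a_{k1}=-1,\quad a_{2k}=u_k,\quad a_{k2}=-v_k\qquad(k=3,4,5).$$
The only principal minors of $-A$ that can be nonzero are $1$, $u_kv_k\ge0$, and
$$\delta_{kl}:=(u_k-u_l)(v_k-v_l).$$
The $\delta_{kl}$ do not all vanish, since the three points would then share a coordinate. Label the players so that $\delta:=\delta_{34}$ is the most negative of them if any is negative, and the largest otherwise. Put
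$$\xi:=\frac{v_5-v_3}{v_4-v_3},\qquad\eta:=\frac{u_5-u_3}{u_4-u_3}.$$
Then $\xi\ne\eta$, $\delta_{35}=\xi\eta\delta$ and $\delta_{45}=(1-\xi)(1-\eta)\delta$. By the choice of $\delta$, the numbers $\xi,\eta$ are neither both $\le0$ nor both $\ge1$. So some $t\in(0,1)$ lies strictly between them.

For $\beta=\{1,2,3\}$ and $z_1=0$, elimination gives $f_\beta=z_2$ and
$$T_{kl}=-z_3-(v_k-v_3)(u_l-u_3)/z_2\qquad(k,l\in\{4,5\}).$$

If $\delta<0$, take $z_2=-\delta$ and $z_3=t$. Then $T_{44}=1-t>0$ and $T_{45}T_{54}=(\eta-t)(\xi-t)<0$. Both inequalities persist for small $z_1>0$, contradicting Lemma 2(c).

If $\delta>0$, all principal minors of $-A$ are nonnegative, so $\mathcal P_{\{1,\dots,5\}}$ is the whole orthant. Take $z_2=\mathrm i\delta$ and $z_3=\mathrm it$. Then $T_{44}=\mathrm i(1-t)$ and $c:=T_{45}T_{54}>0$. For large $\rho$, the numbers
$$z_5:=T_{55}+\rho(1+\mathrm i),\qquad z_4:=T_{44}+c/(z_5-T_{55})$$
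lie in $Q$ and make the full determinant vanish. Move $z_1,z_2,z_3$ slightly into $Q$ and adjust $z_4$ by (2). This contradicts Lemma 2(a), and collinearity follows.

A ring $1,k,2,l$ is balanced iff $u_k/v_k=u_l/v_l$. So for a twisted pair the line misses the origin. In particular no point equals $(0,0)$, and every neighbor of $1$ is a neighbor of $2$. Exchanging $1$ and $2$ gives the reverse inclusion. It also puts the points $(1/u_k,1/v_k)$ on a line missing the origin, so that $u_kv_k=cv_k+c'u_k$ for some constants $c,c'$. Along a line parallel to neither axis, this is a quadratic equation with nonzero leading coefficient. It has at most two solutions. □

**Lemma 6.** (Triangles) *An unbalanced triangle has $\gamma>0$. Any further player linked to it is linked to exactly two of its members.*

**Proof.** Let the triangle be $\{1,2,3\}$. Then $\gamma\ne0$, and its determinant is
$$z_1z_2z_3+q_{23}z_1+q_{13}z_2+q_{12}z_3-\gamma .$$
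If $\gamma<0$, Lemma 2(d) would give a nonsingular real $3\times3$ matrix with imaginary spectrum. So $\gamma>0$. With $\beta=\{1,2\}$,
$$T_{33}=(\gamma-q_{23}d_1-q_{13}d_2)/(d_1d_2+q_{12}),\tag{3}$$
which is positive for small $d$. A player $4$ linked only to member $3$ would have $T_{34}T_{43}=-q_{34}<0$, contrary to Lemma 2(c).

It remains to exclude four mutually linked players that contain an unbalanced triangle. We claim that each of four mutually linked players lies on zero or two of their unbalanced triangles. Consider player $1$, and rescale so that $a_{1k}=1=-a_{k1}$ for $k=2,3,4$. The triangle $\{1,k,l\}$ has $\gamma_{kl}=-a_{kl}-a_{lk}\ge0$, with equality iff it is balanced. Write $\gamma_{kl}=\zeta_k+\zeta_l$.

Suppose $\zeta_2,\zeta_3>0$. For $\beta=\{1,2\}$ and $k,l\in\{3,4\}$,
$$(d_1d_2+1)T_{kl}=\rho_{kl}+a_{k2}a_{2l}d_1-(1-a_{kl}d_1)d_2,\qquad \rho_{kl}:=a_{kl}-a_{k2}-a_{2l}.$$
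Here $\rho_{33}=\zeta_2+\zeta_3$ and $\rho_{34}+\rho_{43}=2\zeta_2$. At positive $d$ near $(0,\zeta_2)$ we have $T_{33}>0$, and so $T_{34}T_{43}\ge0$. Passing to the limit point forces $\rho_{34}=\rho_{43}=\zeta_2$. For small $d_1>0$, the simple roots in $d_2$ of $T_{34}$ and $T_{43}$ are therefore near $\zeta_2$, and they must coincide:
$$\frac{\zeta_2+a_{32}a_{24}d_1}{1-a_{34}d_1}=\frac{\zeta_2+a_{42}a_{23}d_1}{1-a_{43}d_1}.$$
The denominators have different roots, so both sides are constant. Thus $a_{32}a_{24}=-\zeta_2a_{34}$ and $a_{42}a_{23}=-\zeta_2a_{43}$. Multiplying gives $q_{23}q_{24}=-\zeta_2^2q_{34}$, which is impossible.

So at most one $\zeta_k$ is positive. As their pairwise sums are nonnegative, two of them vanish. This proves the claim.

Now let $r\ge1$ of the four triangles be unbalanced. A player opposite an unbalanced triangle lies on $r-1$ unbalanced ones, so $r$ is $1$ or $3$. A player opposite a balanced triangle then lies on an odd number of unbalanced ones, a contradiction. □

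**Proposition 2.** (Antagonism forces zero-sum) *Let $A$ be calm, two-way and connected, with an antagonistic link. Then $A$ is of type* (Z) *in each of the following cases:*

(a) *the network is neither complete bipartite nor complete tripartite;*

(b) *$n\ge7$ and there is no bottleneck.*

**Proof.** All links are antagonistic. Suppose (Z) fails. By Lemma 4 there is an unbalanced chordless ring of length three or four.

(a) First let $\{1,2,3\}$ be an unbalanced triangle. By Lemma 6, a further player $k$ linked to it is linked to $1$ and $2$, say, and not to $3$. We claim that $k$ and $3$ have the same neighbors. If they are twisted, this is Lemma 5. If not, $\{1,2,k\}$ is unbalanced too. By Lemma 6, any fifth player is then linked to $k$ iff he is linked to exactly one of $1,2$, and the same holds for $3$. This proves the claim. By connectedness, every player has the same neighbors as $1$, $2$ or $3$. So the network is complete tripartite.

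Next suppose all triangles are balanced, and take an unbalanced chordless ring $1,3,2,4$. Both opposite pairs are twisted. A further player $k$ linked to the ring is therefore linked to both $1$ and $2$, say. One of the rings $1,k,2,3$ and $1,k,2,4$ is unbalanced, say the first. It has no chord, so $k,3$ are twisted and have the same neighbors. By connectedness, the network is complete bipartite. This proves (a).

(b) By the above, the network is complete bipartite, or it is complete tripartite and has an unbalanced triangle. Since $n\ge7$, some part $K$ has at least three members. Let $L:=I\setminus K$.

*We first show that no two members of $K$ are twisted.* Suppose $1,2\in K$ are, and take a third member $3$. Rescale so that $a_{1k}=1=-a_{k1}$ for $k\in L$, and put $p_{ik}:=(a_{ik},-a_{ki})$. As there is no bottleneck, neither the rows nor the columns of $1,2$ are proportional. By Lemma 5, $p_{2k}$ takes exactly two values. After rescaling player $2$, these are $(1,1)$ on a set $L_1$ and $(a,a')$ on $L_2=L\setminus L_1$. Here $aa'>0$, and $1,a,a'$ are distinct.

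Delete the links inside $L$, as Lemma 1(c) permits. Each pair $k\in L_1$, $l\in L_2$ is then twisted. By Lemma 5, the componentwise quotient $p_{3l}/p_{3k}$ is $(1,1)$ or $(a,a')$. Both values occur, since otherwise row $3$ would be proportional to row $1$ or row $2$. They therefore occur for two pairs $(k,l)$ that share a member. Keep these three members of $L$ together with $1,2,3$. Relabeling and rescaling gives the calm matrix
$$\begin{pmatrix}0&P_a\\-P_{a'}&0\end{pmatrix},\qquad P_a:=\begin{pmatrix}1&1&1\\1&1&a\\1&a&a\end{pmatrix}.$$

Let $b,b'$ be the real cube roots of $1/a,1/a'$. Index the rows and columns of each block by $0,1,2$. Multiply entry $(i,k)$ of $P_a$ by $b^{i+k}$, and that of $P_{a'}$ by $b'^{\,i+k}$. Since $bb'>0$, this is a rescaling. It replaces $P_a$ by $H_b:=(b^{(i+k)\bmod3})$ and $P_{a'}$ by $H_{b'}$. For each cube root of unity $\zeta$, the vector $(1,\zeta,\zeta^2)$ is an eigenvector of $H_bH_{b'}$ with eigenvalue
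$$\nu_\zeta=\frac{(1-b^3)(1-b'^3)}{(1-b\bar\zeta)(1-b'\zeta)}.$$
Here $\nu_1>0$, and the other two are nonreal because $b\ne b'$. The six-player matrix has eigenvalues $\pm\sqrt{-\nu_\zeta}$. None is real, and some have positive real part. Taking $\Lambda$ to be the identity and $D$ small shows that the matrix is excitable, a contradiction.

This excludes the bipartite case, where an unbalanced ring of length four has a twisted pair in $K$.

In the tripartite case, take an unbalanced triangle $\{1,j,k\}$ with $1\in K$, and another player $2\in K$. As $1,2$ are not twisted, we may rescale so that
$$a_{1l}=1=-a_{l1},\qquad a_{2l}=u_l=-a_{l2}\qquad(l\in L).$$
We show that $u$ is constant. For $\beta=\{j,k\}$,
$$T_{12}T_{21}=T_{11}T_{22}-(u_j-u_k)^2/f_\beta .$$
By (3), $T_{11}$ changes sign inside $\mathcal P_\beta$. Approaching one of its zeros from the positive side, Lemma 2(c) forces $u_j=u_k$.

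Let $l\neq j$ belong to the same part as $j$. If $\{1,l,k\}$ is unbalanced, the same argument gives $u_l=u_k$. Otherwise the ring $j,1,l,k$ is unbalanced, so $j,l$ are twisted. By Lemma 5, the points $(1,1)$ and $(u_l/u_j,u_l/u_j)$ lie on a line missing the origin, whence $u_l=u_j$. The part containing $k$ is treated in the same way. So rows $1$ and $2$ are proportional, which is a bottleneck. □

## 5. Gradient Dynamics

By a *stable cycle* we mean a nonconstant, asymptotically stable periodic orbit.

**Proposition 3.** (Excitable interaction oscillates) *If $A$ is excitable, there are speeds and admissible quartic polynomials $U_i$ for which* (1) *has a hyperbolic stable cycle.*

**Proof.** Take $J=\Lambda(A-D)$ as in Definition 3, with eigenvalues $\mu_1,\dots,\mu_n$. Form the product of all $\mu_a-\mu_b$ and all $\mu_a+\mu_b-\mu_c-\mu_e$ over ordered tuples of distinct indices. It is a polynomial in $d$. It is not identically zero, since the eigenvalues are asymptotic to $-\lambda_id_i$ as $d\to\infty$ along a ray.

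After a small change of $D$, the eigenvalues are therefore simple, and different conjugate pairs have different real parts. Now replace $D$ by $D+s(J)\Lambda^{-1}$. Then $J$ has simple eigenvalues $\pm\mathrm i\omega\ne0$, and all others have negative real part.

Choose $Jr=\mathrm i\omega r$ and $\ell^{\top}J=\mathrm i\omega\ell^{\top}$ with $\ell^{\top}r=1$. Put $\theta_i:=1/(\lambda_i|r_i|^2)$ if $r_i\ne0$, and $\theta_i:=1$ otherwise. For small $\mu$ the functions
$$U_i(t):=-\tfrac12(d_i-\mu/\lambda_i)t^2-\tfrac14\theta_it^4$$
are admissible, and (1) becomes $\dot x=Jx+\mu x-(\lambda_i\theta_ix_i^3)_i$.

The critical pair $\mu\pm\mathrm i\omega$ crosses the imaginary axis transversally. There are no quadratic terms, so at $\mu=0$ the normal form on the center manifold is $\dot\zeta=\mathrm i\omega\zeta+c\,\zeta|\zeta|^2+\cdots$, with
$$c=-3\sum_i\ell_i\lambda_i\theta_ir_i|r_i|^2=-3 .$$
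Under these conditions, and since $\operatorname{Re}c<0$, Hopf's theorem gives a hyperbolic stable cycle for small $\mu>0$ (Kuznetsov 2004, Chapters 3 and 5). □

These games have finitely many equilibria, because the leading terms of the equations $m_i=0$ are the pure cubes. The cycle can be made arbitrarily small and moved to any location by changing the $U_i$. So it also occurs when play is projected onto nondegenerate strategy intervals.

**Theorem 1.** (Trichotomy) *Let $n\ge4$ and let $A$ have no bottleneck. If $A$ has an antagonistic pair, assume also that $A$ is two-way and, in case $n\le6$, that its network is neither complete bipartite nor complete tripartite. Then the following are equivalent:*

(i) *No admissible $U_i$ and positive speeds give* (1) *a stable cycle.*

(ii) *For all admissible $U_i$ and positive speeds, the trajectory of* (1) *from almost every initial point approaches the set of Nash equilibria.*

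(iii) *$A$ is of type* (P), (Z) *or* (S).

*If these fail, there is a hyperbolic stable cycle for some admissible quartic $U_i$ and some speeds.*

**Proof.** If (iii) fails, Propositions 1 and 2 show that $A$ is excitable, and Proposition 3 supplies the cycle. This proves (i)⇒(iii) and the last assertion. A stable cycle has an open basin and contains no rest point, so (ii)⇒(i).

The implication (iii)⇒(ii) is classical. Under (P), the function $\sum_iw_iU_i(x_i)+\frac12x^{\top}WAx$ has time derivative $\sum_iw_i\lambda_im_i^2$, and LaSalle's principle applies.

Under (Z), an equilibrium $\bar x$ exists because $x^{\top}m(x)<0$ for large $x$. The function $\frac12\sum_iw_i(x_i-\bar x_i)^2/\lambda_i$ has time derivative
$$\sum_iw_i(x_i-\bar x_i)\big(U_i'(x_i)-U_i'(\bar x_i)\big)<0\qquad(x\ne\bar x).$$

Under (S), use the coordinates $\sigma_ix_i$. The Jacobian is then everywhere irreducible, with nonnegative off-diagonal entries. For such a $C^1$ field, almost every point with bounded forward orbit approaches the set of rest points (Hirsch 1985, Theorem 4.1). □

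We turn to the kind of equilibrium that is reached. Call $\bar x$ *weighted ES* if, for some weights $w_i>0$,
$$\sum_iw_i(\bar x_i-x_i)\,m_i(x)>0\quad\text{for all }x\ne\bar x\text{ near }\bar x .\tag{4}$$
This is Flåm's notion for the linearized function $\pi(x,x')=\sum_iw_i(x_i-x_i')m_i(x')$, as in his Example 6. The weights may depend on $\bar x$.

**Theorem 2.** (Generic play ends at a weighted ES point) *Under the hypotheses of Theorem 1, statements* (i)–(iii) *are also equivalent to:*

(iv) *For all admissible $U_i$, all positive speeds, and almost every $b\in\mathbb R^n$, gradient play with private payoffs $U_i(x_i)+b_ix_i$ converges from almost every initial point to a weighted ES equilibrium.*

**Proof.** If (iii) fails, the hyperbolic stable cycle persists for all small $b$, so (iv) fails.

Assume (iii). By Sard's theorem, for almost every $b$ the Jacobian is nonsingular at all equilibria. These form a compact set, so they are finite in number. By (ii), almost every trajectory converges to one of them. Equilibria with $s(J)>0$ attract only a null set, by the center-stable manifold theorem (Shub 1987, Theorem III.7).

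At any other equilibrium, $M:=D-A$ is nonsingular and $s(-\Lambda M)\le0$. It suffices to find a positive diagonal $W$ such that $WM$ has positive definite symmetric part, since (4) then follows by linearization.

Under (Z), that symmetric part is $WD$. Under (P), $\Lambda M$ is similar to a matrix congruent to the symmetric matrix $WM$, which is therefore positive definite. Under (S), in the coordinates $\sigma_ix_i$, the number $s(-\Lambda M)$ is an eigenvalue by the Perron–Frobenius theorem, and hence is negative. So $\Lambda M$ is a nonsingular M-matrix. Such a matrix acquires a positive definite symmetric part after left multiplication by a suitable positive diagonal matrix (Berman and Plemmons 1994, Theorem 6.2.3). □

Discrete time with vanishing steps does not remove the cycles.

**Proposition 4.** (Discrete play) *Let $\Gamma$ be a cycle from Proposition 3. There are $\bar s>0$ and a neighborhood $V$ of $\Gamma$ such that every sequence*
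$$x^{k+1}=x^k+s_k\Lambda m(x^k),\qquad x^0\in V,$$
*with $0<s_k\le\bar s$, $s_k\to0$ and $\sum_k s_k=\infty$, approaches $\Gamma$.*

**Proof.** Near an asymptotically stable compact set there is a smooth function $\Phi\geq0$ that vanishes exactly on the set and has negative derivative along the flow elsewhere (Wilson 1969). Take a compact neighborhood $V=\{\Phi\le c\}$.

Fix $0<c'\le c$. Every sufficiently short step from $\{c'/2\le\Phi\le c\}$ lowers $\Phi$ by at least a fixed multiple of $s_k$. Every sufficiently short step from $\{\Phi\le c'/2\}$ ends in $\{\Phi\le c'\}$. With $c'=c$, this makes $V$ invariant for small $\bar s$. With $c'$ arbitrary, it gives $\Phi(x^k)\to0$. □

## 6. Examples

The first two examples show how widely Theorem 1 applies. The third concerns bottlenecks, and the last leaves the bilinear setting.

**Example 1.** (*Networks without a cut vertex*) Fix a network of $n\ge7$ players that stays connected when any one player is removed. Any partition into groups of size at least two is crossed by two disjoint links. Otherwise, by König's theorem, one player would meet all crossing links, and removing him would disconnect the network.

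The $2\times2$ minor on two such links is a nonzero polynomial in the link coefficients. So almost every two-way interaction on the network has no bottleneck. If the network has no ring of length four, the minor is a single product, and *no* two-way interaction on it has a bottleneck.

Types (P) and (Z) impose an equation on each ring and so form a null set. Hence almost every interaction on the network that is not of type (S) admits a stable cycle.

**Example 2.** (*Strategic substitutes*) Let $n\ge4$ and $a_{ij}<0$ for all $i\ne j$, with no bottleneck. Types (Z) and (S) are impossible. Stable cycles are therefore excluded, for all admissible private payoffs and speeds, exactly when
$$a_{ij}a_{jk}a_{ki}=a_{ik}a_{kj}a_{ji}\quad\text{for all }i,j,k .$$
This is the transitivity condition of Bayer, Kozics and Szőke (2021). For gradient play it is thus necessary as well as sufficient.

**Example 3.** (*A fourth mechanism behind a bottleneck*) Let a group $K$ of at least three players, including player $1$, have $a_{ij}=-1$ for all distinct $i,j\in K$. Add two players $p,q$ with $a_{p1}=a_{qp}=a_{1q}=1$ and no other new entries. The matrix is strongly connected, has no antagonistic pair, and is of none of the three types. The group $\{p,q\}$ gives a bottleneck.

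Take any admissible $U_i$ and any speeds. Put $g_i:=-U_i'$, choose $G$ with $G'=g_p\circ g_q$, and let
$$\Phi:=\sum_{i\in K}U_i(x_i)+\tfrac12x_K^{\top}A[K]x_K+x_1x_q-G(x_q)-\frac{\lambda_q}{2\lambda_p}m_q^2 .$$
Since $m_q=x_p-g_q(x_q)$ and $g_p$ is increasing,
$$\dot\Phi=\sum_{i\in K}\lambda_im_i^2+\lambda_qm_q\big[g_p(x_p)-g_p(g_q(x_q))\big]+\frac{\lambda_q^2}{\lambda_p}g_q'(x_q)\,m_q^2\ \ge0 .$$
On a trajectory with $\dot\Phi\equiv0$, the coordinates $x_K$ and $x_q$ are constant, and so is $x_p=g_q(x_q)$. By LaSalle's principle, every trajectory approaches the Nash set. So the exclusion of bottlenecks cannot be dropped from Theorem 1. In effect, $p$ and $q$ act as one player with inertia inside a potential game.

**Example 4.** (*Nonlinear pairwise interaction*) On a given network of $n\ge4$ players, let
$$\pi_i(x)=U_i(x_i)+\sum_{j\text{ linked to }i}\varphi_{ij}(x_i,x_j)$$
with smooth $\varphi_{ij}$. Put $a_{ij}(x):=\partial^2\varphi_{ij}/\partial x_i\partial x_j$ on links, and zero elsewhere.

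**Proposition 5.** (Nonlinear interaction without antagonism) *Suppose $a_{ij}(x)a_{ji}(x)>0$ for all links and all $x$, and that $A(x)$ has no bottleneck for a dense set of $x$. Then $\dot x_i=\lambda_i\,\partial\pi_i/\partial x_i$ has no stable cycle for any smooth $U_i$ and positive speeds iff one of the following holds:*

* *$A(x)$ is of type* (S), *with signs $\sigma_i$ independent of $x$;*
* *there are smooth positive functions $w_i$ of one variable with $w_i(x_i)a_{ij}(x)=w_j(x_j)a_{ji}(x)$.*

*If neither holds, a stable cycle can be obtained with every payoff strictly concave in own action near the cycle.*

**Proof.** In the first case, Hirsch's theorem excludes stable cycles. In the second, $(w_i(x_i)\,\partial\pi_i/\partial x_i)_i$ is the gradient of a function that increases strictly along nonconstant trajectories.

Conversely, suppose $A(\bar x)$ is excitable. Choose the linear and quadratic terms of $U_i$ at $\bar x_i$ so that $\bar x$ is a rest point with the Jacobian used in Proposition 3. Multiply the quartic terms there by $\Theta>0$. The normal-form coefficient becomes $c_0-3\Theta$, with $c_0$ independent of $\Theta$. Large $\Theta$ gives a small stable cycle, near which payoffs are strictly concave in own action.

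It remains to treat the case where all $A(x)$ are calm. The signs of their entries are constant. If these signs are not of type (S), Proposition 1 gives (P) on a dense set. By continuity, $|\gamma_+|=|\gamma_-|$ then holds on every ring for every $x$. So there are smooth $\psi_i(x)$ with $e^{\psi_i}a_{ij}=e^{\psi_j}a_{ji}$.

On a link, $\psi_i-\psi_j$ depends only on $x_i$ and $x_j$. The network stays connected without player $k$, so $\eta_k:=\partial\psi_i/\partial x_k$ is the same for all $i\ne k$. Taking $i\notin\{k,l\}$ shows that $\partial\eta_k/\partial x_l=\partial\eta_l/\partial x_k$. Hence $\eta=\nabla\Psi$ for some $\Psi$, and $w_i:=e^{\psi_i-\Psi}$ depends on $x_i$ alone. □
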